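# Almost No Strongly Log-Concave Distribution Is Log-Submodular

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the strongly log-concave and the log-submodular distributions on $n$ bits each fill a fraction $\Theta(1/n)^{2^n}$ of the probability simplex, and yet are almost disjoint. The strongly Rayleigh distributions, which lie in both classes, fill a fraction $\exp(-(\gamma+o(1))2^n\sqrt n)$ for an explicit constant $\gamma\approx0.778$.

## 1 Introduction

Let $V=\{1,\dots,n\}$ and $N=2^n$. A distribution $p$ on the subsets of $V$ has generating polynomial $g_p(x)=\sum_Sp(S)x^S$, where $x^S=\prod_{i\in S}x_i$.

**Definition 1** (Gurvits, 2009). The distribution $p$ is *strongly log-concave* (SLC) if $g_p$ and all its nonzero partial derivatives are log-concave on $\mathbb R^n_{>0}$.

**Definition 2.** It is *log-submodular* (NLC) if $p(S)p(T)\ge p(S\cup T)p(S\cap T)$ for all $S,T$.

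**Definition 3** (Borcea et al., 2009). It is *strongly Rayleigh* (SR) if $g_p$ is stable, that is, nonzero whenever all variables have positive imaginary part.

SR implies both SLC and NLC. Robinson et al. (2019) conjectured that SLC alone implies NLC. Gotovos (2019) refuted this with a counterexample on three elements, and plotted a two-parameter family in which the NLC region lies strictly inside the SLC region. We ask what that plot becomes on the whole simplex when $n$ is large. Is the counterexample rare or typical, and does the inclusion survive?

Write $v(\mathcal C)$ for the fraction of the simplex occupied by a class $\mathcal C$, and put $\rho(\mathcal C)=v(\mathcal C)^{1/N}$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem.** *The following hold for large $n$.*

**(a)** *We have $2.47\le n\rho(\mathrm{SLC})\le8.05$ and $0.98\le n\rho(\mathrm{SLC}\cap\mathrm{NLC})\le n\rho(\mathrm{NLC})\le1.23$. Hence at most a fraction $2^{-2^n}$ of the SLC distributions are log-submodular.*

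**(b)** *At most a fraction $\exp(-2^{n-O(\sqrt n)})$ of the log-submodular distributions are SLC.*

**(c)** *We have $\log\rho(\mathrm{SR})=-(\gamma+o(1))\sqrt n$, where*
$$\gamma=\frac12\int_0^1\Phi^{-1}(s)\log\tan\frac{\pi s}2\,ds\approx0.778 .$$

**(d)** *The cone of submodular functions in $\mathbb R^N$ has standard Gaussian measure*
$$\left(\frac{2+o(1)}{\sqrt{\pi e}\;n}\right)^{2^n}.$$

The closest earlier result is due to Sonthalia et al. (2023, Proposition 27). They bounded the measure in (d) by $0.85^{2^n}$ and left the tightness of that bound open. Fallat et al. (2017) simulated the volume of the log-supermodular distributions for $n=3,4$. We know of no earlier asymptotics for SLC or SR. Comparing cones of polynomials by volume follows the example of Blekherman (2006).

Below, $\operatorname{avg}$ is the average over $S\subseteq V$, and we set $b_k=\binom nk/N$ and $t_k=(2k-n)/\sqrt n$. The *square* $\{S,S+i,S+j,S+i+j\}$ has *level* $|S|+1$ and *slack* $-\Delta_{ij}f(S)$, where
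$$\Delta_{ij}f(S)=f(S)-f(S+i)-f(S+j)+f(S+i+j).$$
A function $f$ is submodular exactly when all its slacks are nonnegative.

We ignore the boundary of the simplex and treat our classes as cones in $\mathbb R^N_{>0}$. Then $v(\mathcal C)=\mathbb P(X\in\mathcal C)$, where $X$ has independent standard exponential entries. The function $f=\log X$ has density $\exp(N\operatorname{avg}(f-e^f))$.

## 2 Counterexamples

For $f=\log p$, let $M_S$ be the matrix indexed by $V\setminus S$ with unit diagonal and off-diagonal entries $1-e^{\Delta_{ij}f(S)}$. We start with a form of the criterion of Anari et al. (2018) and Brändén and Huh (2020).

**Proposition 1.** *A positive $p$ is SLC if and only if $M_S\succeq0$ for every $S$.*

*Proof.* Put $z_i=p(S+i)$, $H_{ij}=p(S+i+j)$ and $H_{ii}=0$. Then $M_S\succeq0$ is equivalent to
$$zz^\top\succeq p(S)H.\tag{1}$$
This says that $\nabla^2\log\partial^Sg_p(0)\preceq0$, so it is necessary.

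A homogeneous polynomial with nonnegative coefficients and M-convex support is SLC if each of its quadratic derivatives has at most one positive eigenvalue (Brändén and Huh, 2020, Theorems 2.25 and 2.30). Apply this to the homogenization $h_d=\sum_Sp(S)x^Sy^{d-|S|}/(d-|S|)!$ of Robinson et al. (2019), with $d\ge n+2$. Its support is M-convex, and a Schur complement turns the eigenvalue condition into (1). Finally, $d!\,h_d(x/d,1)\to g_p(x)$ as $d\to\infty$. ∎

For fixed $a,w>0$, let $\mathcal B(a,w)$ be the box of functions
$$f(S)=\tfrac12\log(1+a)-\tfrac a2t_{|S|}^2+\xi_S/n,\tag{2}$$
where $|\xi_S|\le w/2$ if $|S|\ge n/2-n^{2/3}$, and $|\xi_S|\le w/(2n)$ otherwise.

**Proposition 2.** *If $w/2+w^2/24<4a+2$, then*
$$n\rho(\mathrm{SLC})\ge w\sqrt{1+a}\,e^{-1-a/2}-o(1).$$
*If also $w\le2a$, the same bound holds for $\mathrm{SLC}\cap\mathrm{NLC}$.*

*Proof.* The box has volume $((w+o(1))/n)^N$. By the central limit theorem, $\operatorname{avg}(f-e^f)\to\frac12\log(1+a)-\frac a2-1$ uniformly on it. Its slacks are
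$$(4a-\xi_S+\xi_{S+i}+\xi_{S+j}-\xi_{S+i+j})/n,$$
which are nonnegative when $w\le2a$. It therefore suffices to show that $e^f$ is SLC with probability $e^{-o(N)}$ when $f$ is uniform in the box.

Fix $S$ and put $m=n-|S|$. Let $u=(\xi_{S+i})_i$, and let $W=(\xi_{S+i+j})_{ij}$ with zero diagonal. By Hoeffding's inequality and the usual net bound on the operator norm, the conditions
$$|\mathbf 1^\top u|\le n^{2/3},\qquad |u|^2\le mw^2/12+n^{2/3},\qquad\|W\|\le n^{2/3}$$
fail with probability $e^{-\Omega(n^{1/3})}$. The failure event for $S$ shares variables with $O(n^4)$ others. By the Lovász local lemma, the conditions hold for all $S$ with probability at least $(1-n^{-5})^N$.

Assume that they hold. Put $B=I+u\mathbf 1^\top/n$ and $\theta=4a-\xi_S-|u|^2/n$. Then $\|B^{-1}\|=O(1)$ and $B^\top\mathbf 1=(1+o(1))\mathbf 1$. Expanding the exponential gives, in operator norm and uniformly in $S$,
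$$M_S=I+\frac{(4a-\xi_S)\mathbf 1\mathbf 1^\top+u\mathbf 1^\top+\mathbf 1u^\top}n+o(1)=B^\top\Big(I+\frac\theta n\mathbf 1\mathbf 1^\top\Big)B+o(1).$$
If $|S|<n/2-n^{2/3}-2$, then $\theta>0$. Otherwise $m/n\le\frac12+o(1)$ and $\theta\ge4a-w/2-w^2/24-o(1)$. In both cases $1+\theta m/n$ exceeds a positive constant, so $M_S\succ0$. ∎

The choices $(a,w)=(3/2,9)$ and $(3,6)$ give the lower bounds in (a).

For the upper bounds we use differential entropy $\mathsf h$ and Shannon entropy $\mathsf H$. Call $k$ *central* if $|t_k|\le(\log n)^{1/4}$, and *inner* if $k\pm1$ are both central. The levels that are not inner have total $b$-mass smaller than every power of $1/\log n$. For a random function $f$, let $d_k$ be the expected slack of a uniformly random square of level $k$.

**Proposition 3.** *Let $f$ be a random submodular function with a bounded density and $\mathbb E\operatorname{avg}|f|\le n$. Suppose that $\lambda_k=n^{1+o(1)}$ and $\lambda_{k+1}/\lambda_k\to1$, uniformly over the central levels. Then*
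$$\frac{\mathsf h(f)}N\le\sum_{k\text{ central}}b_k\big(\lambda_kd_k-\log(2e\lambda_k)\big)+o(1).$$

*Proof.* Let $\delta=n^{-2}$, and round $f(S)$ down to $F_S\in\delta\mathbb Z$. Then $\mathsf h(f)\le\mathsf H(F)+N\log\delta$. For the probability distribution $q(x)\propto(1+|x|/\delta)^{-2}$ on $\delta\mathbb Z$, the moment assumption gives
$$\mathbb E\operatorname{avg}\log^2q(F_S)=O(\log^2n).\tag{3}$$
In particular, $\operatorname{avg}\mathsf H(F_S)=O(\log n)$.

We first make the corners of most squares nearly independent, adapting the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Take two disjoint blocks of $2^r\in(n/4,n/2]$ elements, and label each block bijectively by $\mathbb F_2^r$. Let $D$ consist of the sets whose labels sum to zero in at least one block. Then $|D|\le8N/n$. Either sum can be made zero by flipping exactly one element, so every set lies in a square whose other three corners belong to $D$.

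Let $\sigma_1,\sigma_2,\dots$ be independent uniform automorphisms of the cube. Let $\mathcal F_s$ record $\sigma_1,\dots,\sigma_s$ and the values of $F$ on $\sigma_1D\cup\dots\cup\sigma_sD$. The numbers $\eta_s=\operatorname{avg}\mathsf H(F_S\mid\mathcal F_s)$ are nonnegative and nonincreasing, so some $s\le\sqrt n$ satisfies $\eta_s-\eta_{s+1}=O(n^{-1/2}\log n)$. Each value is revealed with probability at most $8s/n$, whence $\mathsf H(F)/N\le\eta_s+o(1)$.

For a square $Q$, let $I_Q$ be the relative entropy of the law of $F|_Q$ given $\mathcal F_s$ with respect to the product of its four marginals. The chain rule gives
$$\mathbb EI_Q\le\sum_{S\in Q}\big(\mathsf H(F_S\mid\mathcal F_s)-\mathsf H(F_S\mid\mathcal F_s,F|_{Q\setminus\{S\}})\big).$$
For each $S$, the family $\sigma_{s+1}D$ contains the other three corners of a uniformly random square through $S$. The average of $\mathbb EI_Q$ over all squares is therefore at most $4(\eta_s-\eta_{s+1})$.

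Next we bound the ranges of the corners. Put $\varepsilon=n^{-1/12}$. Let $u_S$ be the largest and $l_S$ the smallest grid value such that
$$\mathbb P(F_S\ge u_S\mid\mathcal F_s)\ge\varepsilon,\qquad\mathbb P(F_S\le l_S\mid\mathcal F_s)\ge\varepsilon .$$
Call $Q$ *good* if $I_Q<\varepsilon^4$ and $l\le F\le u$ at its four corners. A uniformly random square is good with probability $1-O(\varepsilon)$.

When $I_Q<\varepsilon^4$, every event of product probability at least $\varepsilon^4$ has positive joint probability. Since $\Delta_{ij}F\le2\delta$ always, a good square satisfies
$$u_S+u_{S+i+j}-l_{S+i}-l_{S+j}\le2\delta .$$
Let $\alpha_S$ and $\beta_S$ be $u_S-F_S$ and $F_S-l_S$, clipped to $[0,\tau]$ with $\tau=n^{-23/24}$. Then every square satisfies
$$\alpha_S+\alpha_{S+i+j}+\beta_{S+i}+\beta_{S+j}\le-\Delta_{ij}f(S)+4\delta+4\tau\mathbf 1[Q\text{ is not good}].$$

Average this over level $k$, take expectations, multiply by $b_k\lambda_k$, and sum over central $k$. A fraction $(1+o(1))b_k$ of all squares have level $k$, so the error is $n^{1+o(1)}(\delta+\tau\varepsilon)=o(1)$. Write $\bar\alpha_k,\bar\beta_k$ for the expected averages over $|S|=k$. For suitable $\lambda'_k=(1-o(1))\lambda_k$, we obtain
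$$\sum_{k\text{ inner}}2b_k\lambda_k'(\bar\alpha_k+\bar\beta_k)\le\sum_{k\text{ central}}b_k\lambda_kd_k+o(1).\tag{4}$$

Finally, let $q_S$ be the mixture of $q$, with weight $1/n$, and the uniform distribution on $\delta\mathbb Z\cap[l_S,u_S]$. Gibbs' inequality gives $\eta_s+\log\delta\le\mathbb E\operatorname{avg}\log(\delta/q_S(F_S))$. If $k=|S|$ is inner, $l_S\le F_S\le u_S$ and $|F_S|\le n^2$, then
$$\log\frac\delta{q_S(F_S)}\le2\lambda_k'(\alpha_S+\beta_S)-\log(2e\lambda_k')+o(1).$$
When nothing is clipped, this follows from $\log x\le2\lambda'_kx-\log(2e\lambda'_k)$ with $x=u_S-l_S+\delta$. When something is clipped, the left side is $O(\log n)$ and the right side is at least $n^{1/24-o(1)}$. For uniform $S$, the remaining cases have probability $o(\log^{-2}n)$, so they contribute $o(1)$ by (3) and Cauchy–Schwarz. Now apply (4). ∎

**Proposition 4.** *We have $n\rho(\mathrm{NLC})\le8e^{-15/8}+o(1)$ and $n\rho(\mathrm{SLC})\le16e^{-11/16}+o(1)$.*

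*Proof.* Let $\mathcal C$ be either class, and let $f$ be $\log X$ conditioned on $X\in\mathcal C$. Then
$$\log\rho(\mathcal C)=\mathsf h(f)/N+\mathbb E\operatorname{avg}(f-e^f).\tag{5}$$
The variational inequality for relative entropy and Proposition 2 give
$$\tfrac12\mathbb E\operatorname{avg}|f|\le-\log\rho(\mathcal C)+\log\mathbb Ee^{|\log X_\varnothing|/2}=O(\log n).$$

Choose $r=n/4+O(1)$ of the same parity as $n$, and let $c$ be the law of $(n-r)/2+\mathrm{Bin}(r,\frac12)$. Stirling's formula gives $\sum_kc_k\log(c_k/b_k)\to\log2-\frac38$. Adding an independent centered variable turns $c$ into $b$, so
$$U_k:=\sum_j(b_j-c_j)(j-k)_+\ge0 .$$
On sets of size $k$, apply $\omega x-e^x\le\omega\log\omega-\omega$ with $\omega=c_k/b_k$. Summing by parts twice gives
$$\mathbb E\operatorname{avg}(f-e^f)\le\log2-\frac{11}8-\sum_{k=1}^{n-1}U_kd_k+o(1).\tag{6}$$

By the $L^1$ Berry–Esseen theorem and then Jensen's inequality,
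$$U_k=\frac{\sqrt n}2\int_{1/2}^1\varphi(t_k/s)\,ds+O(1)\ge\frac{\sqrt n}4\varphi(0)e^{-t_k^2}-O(1).$$
For central $k$ we have $b_k\sim2\varphi(t_k)/\sqrt n$. Thus $U_k\ge b_k\lambda_k$ with $\lambda_k=(1-o(1))\frac n8e^{-t_k^2/2}$, and
$$\sum_{k\text{ central}}b_k\log\lambda_k=\log\frac n8-\frac12+o(1).$$
For NLC, all $d_k$ are nonnegative, and Proposition 3 with (5) and (6) proves the first bound.

For SLC, let $|S|=k-1\le n-2$. Define $y_S$ as $1/(n-k)$ plus the mean slack of the squares with bottom $S$. From $\mathbf 1^\top M_S\mathbf 1\ge0$ and $e^x\ge1+x$ we get $y_S\ge0$. In particular, $d_k+1/(n-k)\ge0$.

Replace the coordinate $f(S)$ by $y_S$ whenever $k$ is central. This change of variables is triangular and preserves volume. For the new coordinates use $\mathsf h(y_S)\le\lambda\mathbb Ey_S-\log\lambda$ with $\lambda=b_k\lambda_k/b_{k-1}$. For the others use $\mathsf h(f(S))\le\mathbb E|f(S)|/n+\log(2n)$. Subadditivity yields
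$$\frac{\mathsf h(f)}N\le\sum_{k=1}^{n-1}U_k\Big(d_k+\frac1{n-k}\Big)-\log\frac n8+\frac12+o(1).$$
Here $\sum_kU_k=(n-r)/8$, half the difference of the variances of $b$ and $c$. The terms with $|k-n/2|>n^{2/3}$ are negligible, so $\sum_kU_k/(n-k)\to3/16$. Now (5) and (6) give the second bound. ∎

This completes (a). Under the Gaussian measure, Proposition 3 loses nothing.

**Proposition 5.** *Part (d) of the Theorem holds.*

*Proof.* Let $G$ be the measure of the cone. The functions $f(S)=(1-t_{|S|}^2)/\sqrt2+\xi_S/n$ with $|\xi_S|\le\sqrt2$ are submodular and satisfy $\operatorname{avg}f^2\to1$. Hence $G^{1/N}\ge(2\sqrt2-o(1))/(n\sqrt{2\pi e})$.

Conversely, let $f$ be a standard Gaussian conditioned on the cone. As before, $\mathbb E\operatorname{avg}|f|=O(\log n)$. Let $d$ be the expected slack of a uniformly random square. The mean of $\Delta_{ij}f$ is four times the Walsh coefficient of $f$ at $\{i,j\}$, so Parseval's identity gives $\mathbb E\operatorname{avg}f^2\ge\binom n2d^2/16$. Proposition 3 with $\lambda_k=\lambda=n/\sqrt{32}$ yields
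$$\frac{\log G}N\le(1+o(1))\lambda d-\binom n2\frac{d^2}{32}-\log\big(2e\lambda\sqrt{2\pi}\big)+o(1).$$
The first two terms sum to at most $\frac12+o(1)$, which gives the matching bound. ∎

## 3 Converse

To prove (b), we perturb the sets of one size in a way that preserves NLC and almost always destroys SLC.

**Proposition 6.** *Let $H$ be a symmetric $m\times m$ matrix with zero diagonal and positive off-diagonal entries, where $m\ge2$. The vectors $z\in(0,1]^m$ such that $zz^\top\succeq cH$ for some $c>0$ have total volume at most $(17/\sqrt m)^m$.*

*Proof.* We may assume that the largest entry is $H_{12}=1$. Put $\tau=(1,1,0,\dots,0)^\top$, $h=H\tau$ and $G=hh^\top-H$, so that $G_{ii}\le4$.

Take such a $z$ and put $\theta=z^\top\tau\in(0,2]$. The form $H$ is nonpositive on $z^\perp$. Evaluating it at $\theta x-(z^\top x)\tau$ gives, for every $x$,
$$2(z^\top x)^2\le2\theta(z^\top x)(h^\top x)-\theta^2x^\top Hx\le(z^\top x)^2+\theta^2x^\top Gx .$$
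So $G\succeq0$, and $z$ lies in the image of the unit ball under $2G^{1/2}$. By Hadamard's inequality, this image has volume at most $4^m(2\pi e/m)^{m/2}$. ∎

**Proposition 7.** *Part (b) of the Theorem holds.*

*Proof.* Put $\mathcal C=\mathrm{SLC}\cap\mathrm{NLC}$, $k=\lfloor n/2-10n^{3/4}\rfloor$ and $s=400/\sqrt n$. Then $L:=\binom nk=2^{n-O(\sqrt n)}$.

For $|T|=k$, choose independent uniform $u_T\in[1,1+s]$. Let $\Theta$ divide $p(T)$ by $u_T$ when $|T|=k$, and by $(1+s)^{2(k-|T|)}$ when $|T|<k$, leaving the other entries alone. A check of the squares of levels $k-1$, $k$ and $k+1$ shows that this multiplier is log-submodular. Hence $\Theta\mathcal C\subseteq\mathrm{NLC}$.

With $r=k/(n-k)$ we have $\binom n{k-i}\le r^iL$, and therefore
$$-\log\det\Theta\le sL\big(1+2(1-r)^{-2}\big)=\big(\tfrac12+o(1)\big)L .$$
The exponential density is decreasing, so $\mathbb P(X\in\Theta\mathcal C)\ge e^{-L}v(\mathcal C)$.

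Now fix $X$, and put $m=n-k+1$. If $X\in\Theta\mathcal C$, then $\Theta^{-1}X$ satisfies (1) at every $S$ of size $k-1$. Apply Proposition 6 to $z_i=u_{S+i}/2$ and $H_{ij}=X_{S+i+j}/(X_{S+i}X_{S+j})$. It shows that each of these events has probability at most $(34/(s\sqrt m))^m\le e^{-2m}$.

Each $u_T$ affects only $k$ of the events. By Finner's (1992) inequality, the probability that all of them hold is at most the product of their probabilities raised to the power $1/k$. Since $m\binom n{k-1}/k=L$, this is at most $e^{-2L}$. Averaging over $X\in\mathrm{NLC}$ gives $e^{-L}v(\mathcal C)\le e^{-2L}v(\mathrm{NLC})$. ∎

## 4 Stability

We turn to (c). Differentiation, positive rescaling, identification of variables, and specialization to points of the closed upper half-plane all preserve stability or produce zero (see Borcea et al., 2009).

Put $\Sigma=\{p>0:\operatorname{avg}p\le1\}$. Its volume is $N^N/N!$, so
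$$\log\rho(\mathrm{SR})=N^{-1}\log\operatorname{vol}(\mathrm{SR}\cap\Sigma)+O(1).$$

Let $C$ be a standard Cauchy variable and $Y=\log|C|$. For $a\in\mathbb R$ and $r\in[0,1]$, define
$$\kappa(a)=\Phi^{-1}\big(\tfrac2\pi\arctan e^a\big),\qquad\psi_a(r)=\log|1-r+\mathrm ie^ar| .$$
Then $Y$ is symmetric with variance $\pi^2/4$, and $\kappa(Y)$ is standard normal. Hence $\gamma=\frac12\mathbb E[Y\kappa(Y)]\le\pi/4<1$.

If $\alpha+\beta z$ has no zero in the open upper half-plane, Poisson's formula gives $\mathbb E\log|\alpha+\beta C|=\log|\alpha+\beta\mathrm i|$. Applied to $1-r-\mathrm irz$, it yields
$$\mathbb E\psi_Y(r)=0 .\tag{7}$$

**Proposition 8.** *We have $\log\rho(\mathrm{SR})\le-(\gamma-o(1))\sqrt n$.*

*Proof. Step 1: geometric means bound volume.* Let $\Theta$ be a random linear map with $|\det\Theta|=1$ and $\|\Theta p\|_\infty\le e^{O(n)}$ on $\Sigma$. Suppose that $\mathbb E\operatorname{avg}\log|\Theta p|\le-c\sqrt n$ for all $p$ in some $\mathcal K\subseteq\Sigma$, where $c=O(1)$. By Jensen's inequality,
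$$\mathbb E\prod_S|(\Theta p)_S|^{-1+1/n}\ge e^{(1-1/n)c\sqrt nN}\quad\text{on }\mathcal K .$$
Integrate over $\mathcal K$, and use $\int_{|x|\le e^{O(n)}}|x|^{-1+1/n}dx=O(n)$. We obtain
$$N^{-1}\log\operatorname{vol}\mathcal K\le-c\sqrt n+O(\log n).$$

*Step 2: random rotations.* Let $g$ be a real stable multi-affine polynomial in $m$ variables. Apply the tensor product of $m$ independent uniform plane rotations to its coefficient vector. Each resulting coordinate is distributed as $g(\tan\theta_1,\dots,\tan\theta_m)\prod_j\cos\theta_j$, with independent uniform angles. By Poisson's formula, applied one variable at a time, its expected log-modulus is $\log|2^{-m}g(\mathrm i,\dots,\mathrm i)|$.

Let $p\in\mathrm{SR}\cap\Sigma$, and consider a subcube $Q=\{A\cup T:T\subseteq J\}$ with $A\cap J=\varnothing$. Let $\bar p_Q$ be the mean of $p$ on $Q$, and let $p_Q$ be $p$ conditioned on $Q$. By stability, the generating function of $|S|$ under $p_Q$ is
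$$\prod_{l=1}^n\big(1-r_l(Q)+r_l(Q)z\big),\qquad1\ge r_1(Q)\ge\dots\ge r_n(Q)\ge0 .$$
Put $\ell_Q(a)=\sum_l\psi_a(r_l(Q))$ and $\mu_Q=\sum_lr_l(Q)$.

Given $m$ and bounded numbers $a_0,\dots,a_{n-m}$, define $\Theta$ as follows. Choose a uniform $m$-set $J$. On each subcube with free set $J$, multiply $p(A\cup T)$ by $e^{a_{|A|}(|T|-m/2)}$, and then rotate as above. This map has determinant one. For a uniform $m$-dimensional subcube $Q$, write $K=|A|$. Since $\mathbb E\log\bar p_Q\le0$,
$$\begin{aligned}\mathbb E\operatorname{avg}\log|\Theta p|&=\mathbb E\big[\log\bar p_Q+\ell_Q(a_K)-a_K(K+\tfrac m2)\big]\\&\le\mathbb E\big[\ell_Q(a_K)-a_K(K+\tfrac m2)\big].\end{aligned}\tag{8}$$

*Step 3: two negligible sets.* Fix $m=\lfloor n^{3/4}\rfloor$, and let $R$ be a uniform subcube of dimension $m+1$. Since $\gamma<1$, we may restrict attention to those $p$ with
$$\operatorname{avg}\log p\ge-\sqrt n,\qquad\mathbb E\operatorname{Var}_{p_R}|S|\le\sqrt n .\tag{9}$$
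Indeed, Step 1 with $\Theta=I$ disposes of failures of the first condition. For the second, use Step 1 and (8) in dimension $m+1$ with all $a_k=0$, noting that $\psi_0(r)\le-r(1-r)$.

*Step 4: the subcubes barely depend on $K$.* Split $R$ along a free coordinate $j$ into the facets $Q_0$, where $j\notin S$, and $Q_1$, where $j\in S$. Setting the other free variables equal to $z$ gives a stable polynomial $G_0(z)+x_jG_1(z)$, where $G_0,G_1$ have degree $m$ and positive coefficients. Thus $\operatorname{Im}(G_0/G_1)\ge0$ on the upper half-plane, so the roots interlace weakly and the largest belongs to $G_0$.

The list of the $r_l(Q_1)$ has an extra $1$, coming from $j$. The interlacing therefore gives
$$r_l(Q_0)\le r_l(Q_1)\ \text{ for all }l,\qquad\delta_j:=\mu_{Q_1}-\mu_{Q_0}\in[0,1].$$
As $|\partial_r\psi_a(r)|\le2\cosh a$, it follows that $|\ell_{Q_1}(a)-\ell_{Q_0}(a)|\le2\delta_j\cosh a$.

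With $q_j=p_R(j\in S)$, we have $\operatorname{Var}_{p_R}|S|=\sum_jq_j(1-q_j)\delta_j$. Let $J'$ be the set of free coordinates with $q_j<1/4$. By stability, $|S\cap J'|$ is distributed as a sum of $|J'|$ independent Bernoulli variables. So the event $|S\cap J'|\ge|J'|/2$ has probability at most $e^{-|J'|/8}$ under $p_R$, and at least $1/2$ under the uniform law on $R$.

The relative entropy of the uniform law with respect to $p_R$ is therefore at least $|J'|/16-\log2$. Its mean over $R$ is $\mathbb E\log\bar p_R-\operatorname{avg}\log p\le\sqrt n$, so $\mathbb E|J'|=O(\sqrt n)$. The same applies to the coordinates with $q_j>3/4$. Together with (9), this gives $\mathbb E\delta_j=O(\sqrt n/m)=O(n^{-1/4})$ for uniform $(R,j)$.

Let $\ell_k(a)$ and $\mu_k$ be the means of $\ell_Q(a)$ and $\mu_Q$ given $K=k$. Then $\mu_{k+1}-\mu_k\in[0,1]$ is the mean of $\delta_j$ given that the bottom of $R$ has size $k$, and
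$$|\ell_k(a)-\ell_{k'}(a)|\le2|\mu_k-\mu_{k'}|\cosh a .\tag{10}$$
The Efron–Stein inequality gives $\operatorname{Var}\mu_K\le\frac n4\mathbb E\delta_j=O(n^{3/4})$.

*Step 5: choice of the $a_k$.* Couple $K\sim\mathrm{Bin}(n-m,\frac12)$ monotonically with $Y$. Let $Y_B$ be $Y$ clipped to $[-B,B]$, and set $a_k=\mathbb E[Y_B\mid K=k]$. Since $\psi_a(r)$ is convex in $a$ and $Y$ is symmetric, (7) gives
$$\mathbb E\psi_{a_K}(r)\le\mathbb E\psi_{Y_B}(r)\le0\quad\text{for all }r .$$
Hence $\mathbb E\ell_{K'}(a_K)\le0$ for an independent copy $K'$ of $K$. By (10), $\mathbb E\ell_K(a_K)\le O_B(n^{3/8})$.

Also $\mathbb Ea_K=0$, so the central limit theorem gives
$$\mathbb E\big[a_K(K+\tfrac m2)\big]=\mathbb E\big[Y_B(K-\mathbb EK)\big]=\big(\tfrac12\mathbb E[Y_B\kappa(Y)]+o(1)\big)\sqrt n .$$
Insert these two estimates in (8), apply Step 1, and let $B\to\infty$ after $n\to\infty$. ∎

For the lower bound we need a large supply of stable polynomials. We obtain it by perturbing an elementary symmetric polynomial. Sum-of-squares formulas related to (11) below appear in Gao and Wagner (2014).

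**Proposition 9.** *Let $\zeta_R$ be independent centered Gaussians of standard deviation $n^{-4}$, indexed by the $n$-subsets of $\{1,\dots,2n\}$. With probability $1-o(1)$, all $|\zeta_R|\le1/2$ and the polynomial $h=\sum_R(1+\zeta_R)z^R$ is stable.*

*Proof.* A nonzero real multi-affine $h$ is stable if and only if $\partial_\alpha h\,\partial_\beta h-h\,\partial_\alpha\partial_\beta h\ge0$ at all real points, for all $\alpha\ne\beta$ (Brändén, 2007, Theorem 5.6). Put $k=n-1$. Let $x\in\mathbb R^{2k}$ be the variables other than $z_\alpha,z_\beta$, and let $e_j$ be their elementary symmetric polynomials. The expression in the criterion equals
$$(e_k+Z_k)(e_k+Z_k')-(e_{k-1}+Z_{k-1})(e_{k+1}+Z_{k+1}),$$
where each $Z_j$ or $Z'_j$ is a multi-affine form of degree $j$ whose coefficients are distinct $\zeta_R$. Define
$$s_j=e_j(x_1^2,\dots,x_{2k}^2)^{1/2},\qquad L_j=\max\big(e_j^2,|e_{j-1}e_{j+1}|\big).$$

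We first show that, with probability $1-o(1)$, all these forms satisfy $|Z_j(x)|\le O(n^{-3})s_j$ for all $x$. We may assume that no coordinate vanishes and that the $j$th largest modulus is $1$. Let $A$ index the $j$ largest moduli. Put $u_l=1/x_l$ for $l\in A$ and $u_l=x_l$ otherwise. After division by $x^A$, the claim reads
$$\Big|\sum_{|S|=j}\zeta_Su^{S\triangle A}\Big|\le O(n^{-3})\,\big\|(u^{S\triangle A})_{|S|=j}\big\|_2,\qquad u\in[-1,1]^{2k},$$
where $\zeta_S$ denotes the coefficient of $x^S$ in $Z_j$.

There are $e^{O(n^2)}$ choices of a form, a set $A$, and a point in a grid of mesh $64^{-n}$. A Gaussian union bound proves the claim for all of them, and also gives $\max|\zeta_R|=O(n^{-3})$. The norm on the right is at least $1$, and rounding $u$ to the grid changes both sides by exponentially small amounts. The claim follows.

Next, comparing coefficients gives
$$e_j^2-e_{j-1}e_{j+1}=\sum_{|S|=|T|=j}\frac{x^Sx^T}{|S\setminus T|+1}=\int_0^12y\sum_{|S|=|T|=j}y^{|S\triangle T|}x^Sx^T\,dy .\tag{11}$$
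The matrix $(y^{|S\triangle T|})$ is a principal submatrix of $\left(\begin{smallmatrix}1&y\\y&1\end{smallmatrix}\right)^{\otimes2k}\succeq(1-y)^{2k}I$. Hence $s_j^2=O(n^2)L_j$.

With $E_j=e_j/\binom{2k}j$, Rolle's theorem shows that $E_{k+1}t^3+3E_kt^2+3E_{k-1}t+E_{k-2}$ is real-rooted or zero. The AM–GM inequality for its squared roots gives
$$E_{k+1}^2|E_{k-2}|\le(3E_k^2-2E_{k-1}E_{k+1})^{3/2}.$$
The binomial coefficients involved are asymptotically equal, so $e_{k+1}^2L_{k-1}=O(L_k^2)$. In the same way, $e_{k-1}^2L_{k+1}=O(L_k^2)$.

It follows that $|e_k|s_k$ and $|e_{k\pm1}|s_{k\mp1}$ are $O(n)L_k$. Newton's inequalities give $s_{k-1}s_{k+1}\le s_k^2=O(n^2)L_k$ and $e_k^2-e_{k-1}e_{k+1}\ge L_k/n$. The noise changes the last expression by only $O(n^{-2})L_k$, so it stays nonnegative. ∎

The next fact tells us where to specialize half of the variables.

**Proposition 10.** *Let $\xi$ have distribution function $1/(1+e^{-2x})$. The function $\kappa$ is Lipschitz, and there is a nondecreasing function $\nu$ with $\kappa(a)=\mathbb E\nu(a+\xi)$ and $\sup|\nu-\kappa|<\infty$.*

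*Proof.* The function $\kappa$ is odd, and $1/\kappa'(a)=\pi\varphi(\kappa(a))\cosh a$. For $a\ge0$, the value $\varphi(\kappa(a))$ is at least a constant times $1-\Phi(\kappa(a))\asymp e^{-a}$. So $\kappa'$ is bounded.

The entire function $\Phi$ has no critical points, and $1-\Phi(z)\sim\varphi(z)/z$ as $z\to\infty$ with $\operatorname{Re}z\ge0$. By this expansion and symmetry, its only finite asymptotic values are $0$ and $1$. Thus $\Phi$ is a covering over $\mathbb C\setminus\{0,1\}$, and $\Phi^{-1}$ continues from $(0,1)$ to the upper half-plane. It takes no real value there and is increasing on $(0,1)$, so its imaginary part is positive.

Consequently $F(w)=\Phi^{-1}(\frac2\pi\arctan\sqrt w)$ preserves the upper half-plane and is real analytic on $(0,\infty)$. Nevanlinna's representation gives
$$F'(w)=\beta+\int_{[0,\infty)}\frac{d\sigma(s)}{(w+s)^2},\qquad\beta\ge0,\quad\sigma\ge0 .$$
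Since $\kappa'(a)=2e^{2a}F'(e^{2a})$ is bounded, $\beta=\sigma(\{0\})=0$. Substituting $s=e^{2u}$ gives
$$\kappa'(a)=\int\frac{d\nu(u)}{2\cosh^2(a-u)}$$
for a positive measure $d\nu$. The kernel is the density of $\xi$. Boundedness of $\kappa'$ also bounds the mass of $d\nu$ on unit intervals. A suitable primitive $\nu$ therefore has both properties. ∎

**Proposition 11.** *We have $\log\rho(\mathrm{SR})\ge-(\gamma+o(1))\sqrt n$.*

*Proof.* Round $\frac n2+\frac{\sqrt n}2\nu(u)$ to the nearest integer $\chi(u)$ in $[0,n]$. Let $u_1\le\dots\le u_n$ be the jump points of $\chi$, with multiplicity. Since $\kappa(a)^2\sim2|a|$ as $|a|\to\infty$, all $|u_l|$ are $O(n)$. Define
$$r_l=\frac1{1+e^{u_l}},\qquad P(T)=\prod_{l\in T}r_l\prod_{l\notin T}(1-r_l),\qquad W_k=\sum_{|T|=k}P(T)^2 .$$

In Proposition 9, set $z_{n+l}=e^{u_l}$ and multiply by $\prod_lr_l$. Index each $R$ by $S=R\cap V$ and $T=\{l:n+l\notin R\}$. The resulting polynomial has coefficients
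$$p(S)=\sum_{|T|=|S|}(1+\zeta_{S,T})P(T).$$
These are independent Gaussians with variances $n^{-8}W_{|S|}$, and $p/2\in\mathrm{SR}\cap\Sigma$ with probability $1-o(1)$. Bounding the Gaussian density by its maximum gives
$$\log\rho(\mathrm{SR})\ge\frac12\sum_kb_k\log W_k-O(\log n).\tag{12}$$

To estimate $W_k$, note that $\frac12\log\sum_kW_ke^{2ak}=\sum_l\psi_a(r_l)$, and put
$$\Lambda_n(a)=\frac2{\sqrt n}\Big(\sum_l\psi_a(r_l)-\frac{an}2\Big).$$
We have $\partial_a\psi_a(r_l)=\mathbb P(a+\xi\ge u_l)$, so $\Lambda_n'(a)=(2\mathbb E\chi(a+\xi)-n)/\sqrt n$. By Proposition 10, $\Lambda_n'\to\kappa$ pointwise, and $\Lambda_n'$ stays within $O(1)$ of $\kappa$ clipped to $[-\sqrt n,\sqrt n]$. By (7), $\mathbb E\Lambda_n(Y)=0$. Dominated convergence now shows that $\Lambda_n$ tends locally uniformly to the primitive $\Lambda$ of $\kappa$ with $\mathbb E\Lambda(Y)=0$.

For $|t|\le\sqrt n/2$, the solution of $\Lambda_n'(a)=t$ satisfies $|a|=O(1+t^2)$. So the Legendre transforms satisfy $\Lambda_n^*(t)=O(1+t^4)$ in this range, and $\Lambda_n^*\to\Lambda^*$ locally uniformly.

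Let $|t_k|\le\sqrt n/2$, and choose $a$ with $\Lambda_n'(a)=t_k$. The weights $W_je^{2aj}$ are proportional to the law of a sum of independent Bernoulli variables with mean $k$. An integer mean of such a sum is a mode (Darroch, 1964), so $k$ has probability at least $1/(n+1)$. Therefore
$$\tfrac12\log W_k\ge-\tfrac{\sqrt n}2\Lambda_n^*(t_k)-\tfrac12\log(n+1).$$
The remaining $k$ have total $b$-mass at most $2e^{-n/8}$ and satisfy $\log W_k\ge-O(n^2)$.

By the central limit theorem, the right side of (12) is thus at least $-\frac{\sqrt n}2(\mathbb E\Lambda^*(\kappa(Y))+o(1))$. Finally,
$$\mathbb E\Lambda^*(\kappa(Y))=\mathbb E[Y\kappa(Y)-\Lambda(Y)]=2\gamma .\qquad∎$$

Propositions 8 and 11 prove (c).

## 5 Illustration

The boxes (2) form a two-parameter family in which $a$ measures concavity in $|S|$ and $w$ measures roughness. The whole box is submodular when $w\le2a$. An $e^{-o(N)}$ fraction of it gives SLC distributions when $w<\sqrt{84+96a}-6$. The table compares the two boxes used above with the upper bounds of Proposition 4.

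| Class | $(a,w)$ | $\liminf n\rho$ is at least | $\limsup n\rho$ is at most |
|---|---|---|---|
| SLC | $(3/2,\,9)$ | $9\sqrt{5/2}\,e^{-7/4}\approx2.473$ | $16e^{-11/16}\approx8.045$ |
| NLC, and SLC ∩ NLC | $(3,\,6)$ | $12e^{-5/2}\approx0.985$ | $8e^{-15/8}\approx1.227$ |

Unlike the constants in (c) and (d), these bounds do not match, and we have not shown that the limits exist.

The counterexamples in the first box violate many inequalities at once. A square near the middle level has negative slack when a sum of four independent uniform variables on $[-\frac92,\frac92]$ exceeds $6$, which has probability $7/54$. By the bounded differences inequality, the fraction of such squares deviates from $7/54$ by a fixed amount with probability $e^{-\Omega(N)}$. Conditioning on SLC changes probabilities by a factor of at most $e^{o(N)}$. A typical SLC member of this box therefore violates about $13\%$ of the local log-submodularity inequalities.
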